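\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,fullpage}
\usepackage[parfill]{parskip}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{mydef}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{ass}{Assumption}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dom}{\mathrm{dom}\,}
\newcommand{\dens}{\mathrm{dens}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Factor $n$ in Stochastic Frank-Wolfe: Cell-Probe Lower Bounds for Linear Prediction with an Approximate Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stochastic Frank-Wolfe method of Lu and Freund minimizes an empirical loss with linear prediction, $n$ samples and $p$ features to accuracy $\eps$ in $O(np/\eps)$ operations outside of the linear optimization oracle. This is also the cost of deterministic Frank-Wolfe. We show that if the oracle may err by any fixed fraction of $\eps$, then every randomized algorithm needs time $\Omega(p\min\{n,p\}/(\eps\ln p))$, already for least squares. The bound holds when $\min\{n,p\}$ is at least a constant times $\eps^{-1}\ln p$, in the cell-probe model with sufficiently long words (polynomial length is enough). It uses no complexity conjecture, and it allows free preprocessing of the data into a memory of exponential size. Frank-Wolfe matches it up to the logarithm, and up to a constant among algorithms that make $O(1/\eps)$ oracle calls. For an exact oracle we prove a weaker bound in a narrower model: when $p=n$ is large relative to $1/\eps$, a method that builds its oracle queries from the data rows by vector operations needs $\Omega(n\eps^{-1/3}/\ln(1/\eps))$ such operations.
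\end{abstract}

\section{Introduction}

We study the cost of solving
\begin{equation}\label{eq:P}
\mathrm{(P):}\qquad P^*:=\min_{\beta\in\RR^p}\ P(\beta):=\tfrac1n\sum_{j=1}^n l_j(x_j^T\beta)+R(\beta)\ ,
\end{equation}
where $x_1,\ldots,x_n$ are the rows of a data matrix $X$, and $R(\cdot)$ is reached only through a linear optimization oracle. We work under the hypotheses of Lu and Freund \cite{LF}.

\begin{ass}\label{ass}
Each $l_j(\cdot)$ is strictly convex and $\gamma$-smooth. The function $R(\cdot)$ is closed and convex, its domain is bounded and contains $0$, and $|x_j^T\beta|\le M$ for all $j$ and all $\beta\in\dom R(\cdot)$.
\end{ass}

The generalized stochastic Frank-Wolfe method (GSFW) of \cite{LF} takes $O(n\gamma M^2/\eps)$ iterations, each with one oracle call and $O(p)$ further operations. Deterministic Frank-Wolfe takes $O(\gamma M^2/\eps)$ iterations of $O(np)$ operations. For $\gamma=M=1$, both therefore cost $O(np/\eps)$. Lu and Freund draw attention to the factor $n$ in their bound, and Xiong and Freund \cite{XF} ask for Frank-Wolfe methods that reduce it.

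Whether this factor is necessary cannot be settled by counting how many samples a method must see. After one pass the method knows all of $X$, and what remains is computation. It may precondition, sketch, build tables, or batch its work for fast matrix multiplication. We prove that, for an approximate oracle and long words, none of this improves the worst case by more than a logarithm.

\subsection{Approximate oracles and the model of computation}

\begin{mydef}
A $\delta$-oracle receives $d\in\RR^p$ and returns $\tilde\beta$ with
$d^T\tilde\beta+R(\tilde\beta)\le\min_\beta\{d^T\beta+R(\beta)\}+\delta$.
Its choice among such points may depend on earlier queries. It is exact if $\delta=0$.
\end{mydef}

Approximate oracles are standard in the Frank-Wolfe literature \cite{Jaggi,FG}. They arise, for instance, in matrix completion, where the oracle is an iterative eigenvalue solver. We count running time in the cell-probe model \cite{Yao}, with a large workspace added.

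\begin{mydef}\label{def:machine}
An algorithm has a memory of $S$ words and a workspace of $H$ words, each of $b$ bits, and free access to a random seed. The initial contents of both are arbitrary functions of $X$, the losses and the seed. At each step the workspace and the seed determine an action: read a memory word, write a memory word, call the oracle on some $d\in\RR^p$, or halt. The workspace is then replaced by an arbitrary function of itself, the seed, and the word or answer received. The output $\hat\beta$ is an arbitrary function of the final contents and the seed. We count memory reads and oracle calls.
\end{mydef}

This covers every program for a random access machine with $b$-bit words, whatever its instruction set. Our benchmark is the following known guarantee (see \cite{Jaggi,FG,Bach}), whose short proof is in the Appendix.

\begin{prop}\label{prop:upper}
Under Assumption \ref{ass}, $k\ge1$ iterations of the generalized Frank-Wolfe method with a $\delta$-oracle give $P(\beta^k)-P^*\le 8\gamma M^2/(k+2)+\delta$. For least squares, if the data, the answers and $k$ are numbers of one word each, an iteration can be implemented with $O(p\min\{n,p\})$ word operations after preprocessing.
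\end{prop}

\subsection{Related literature}

{\bf Stochastic Frank-Wolfe methods.} N\'egiar et al.\ \cite{Negiar} replace the factor $n$ by a data-dependent ratio that equals $n$ in the worst case. Xiong and Freund \cite{XF} use Taylor models for losses with Lipschitz second derivatives, at a cost of order $p^2$ per iteration. The methods of \cite{HL,LZ,MHK,BDG} have a milder explicit dependence on $n$. Their bounds involve Euclidean diameters, smoothness constants or variances, which $\gamma$ and $M$ do not control.

{\bf Lower bounds in convex optimization.} It is known that $\Omega(1/\eps)$ oracle calls are necessary \cite{Jaggi,Lan}, which gives time $\Omega(p/\eps)$. Lower bounds for finite sums such as \cite{WS} count component evaluations and do not apply once $X$ is known. Stronger query bounds hold for convex minimization with limited memory \cite{MSSV,CP,MNS}, and \cite{MSSV} remarks on the difficulty of proving unconditional time bounds. We know of no earlier unconditional lower bound for (P) that exceeds the combined size of the data and of the oracle answers.

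Our instances use three ideas from this literature. A chain of hidden random vectors goes back to Nemirovski \cite{Nem}. A ``wall'' that shields the chain is due to Bubeck et al.\ \cite{BJLLS}. Chen and Peng \cite{CP} reduce progress along a chain to finding a correlated vector.

{\bf Data structure lower bounds.} We use the standard passage from memory reads to asymmetric communication \cite{MNSW}. Quadratic cell-probe bounds for exact matrix-vector multiplication are known over exponentially large finite fields \cite{FHM,CGL}; see also \cite{CKLM}. They do not suffice here. An optimizer needs only a weak correlation with the result, it sees the leading digits of the product for free, and the oracle gives it hints. Proposition \ref{prop:spread} below adapts the density-restoring partitions of G\"o\"os, Pitassi and Watson \cite{GPW} to real linear forms, and is similar in purpose to the marked subspaces of \cite{MNS}.

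\subsection{Contributions}

Let $\bar n:=\min\{n,p\}$ and $\gamma=M=1$.
\begin{enumerate}
\item Suppose that the oracle may err by a fixed fraction of $\eps$, that $\bar n\ge C\eps^{-1}\ln p$, and that $b\ge C\bar np\log_2S$. Then every algorithm with a workspace of at most $c\bar np$ words needs $\Omega(\bar np/\eps)$ memory reads or $\Omega(\bar n/(\eps\ln p))$ oracle calls (Theorem \ref{thm:main}). In this model the bound $O(np/\eps)$ is thus optimal for $p\ge n$, up to a factor $\ln p$.

\item The main tool is a communication lower bound (Lemma \ref{lem:mask}). It shows that a high-precision model $\beta$ can conceal its own predictions $X\beta$, so that even a weakly correlated guess costs a constant fraction of a full matrix-vector product.

\item For an exact oracle and $p=n\ge C\eps^{-4/3}\ln n$, any method that forms its queries by linear combinations of data rows needs $\Omega(n\eps^{-1/3}/\ln(1/\eps))$ vector operations (Theorem \ref{thm:exact}). This holds with unlimited memory and with all other computation free. We do not claim that the exponent $1/3$ is tight.
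\end{enumerate}

\subsection{Notation}

The usual norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$. On $\RR^n$ we also use the normalized quantities $\ip uw:=\frac1nu^Tw$, $\|u\|:=\ip uu^{1/2}$ and $|u|_1:=\frac1n\|u\|_1$. The $\ell^{\mathrm{th}}$ unit vector is $e_\ell$, and $\dist$ is the distance in $\|\cdot\|_2$.

\section{Masked predictions and a communication game}\label{sec:mask}

Let $m\ge64n$, let $B\ge nm$ be a multiple of $8$, and put $q:=2^B$. Let $\Gamma$ be the set of $n\times m$ matrices with entries in $\{0,\frac1q,\ldots,\frac{q-1}q\}$, and write $\dens(\cA):=|\cA|/|\Gamma|$ for $\cA\subseteq\Gamma$. Draw independently:
\begin{itemize}
\item $A$ uniformly from $\Gamma$;
\item $v\in\RR^m$, whose coordinates are independent, each being $1/q$ times a sum of $q^4$ independent random signs;
\item $z\sim N(0,I_n)$.
\end{itemize}
Set $y:=z-Av$. For the data matrix $X=[\,I\ \ A\,]$, the model $(y,v)$ then has predicted values $z$.

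Alice receives $(y,v)$ and Bob receives $A$. They exchange bits, speaking in an order fixed in advance, and Alice tries to guess $z$. She can do so exactly if Bob sends all $nmB$ bits of $A$. The main result of this section is that, if her own messages are short, a constant fraction of these bits is needed even for a weak guess.

\begin{lem}\label{lem:mask} {\bf (Masking Lemma)}
Let $\rho\in(0,1]$, and let $n$ be sufficiently large in terms of $\rho$. Consider a deterministic protocol in which Alice sends at most $B/64$ bits, Bob sends at most $\rho^2nmB/256$ bits, and Alice outputs $u\in[-1,1]^n$. Then
$$\Pr[\,u^Tz\ge\rho n\,]\le6\exp(-\rho^4n/2048)\ .$$
\end{lem}

The proof shows that Bob's messages in effect reveal $z$ only along a subspace of small dimension. We begin with two propositions, in which $n$ is large.

\begin{mydef}
A nonempty set $\cA\subseteq\Gamma$ is spread outside a subspace $E\subseteq\RR^n$ if the following holds. For every $\xi\in\RR^n$ with $\|\xi\|_2\le q^{1/4}$ and $\dist(\xi,E)\ge q^{-1/4}$, and every $t\in\RR^m$, fewer than $q^{-m/8}|\cA|$ matrices $A\in\cA$ satisfy $\|A^T\xi-t\|_\infty\le q^{-1/2}$.
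\end{mydef}

\begin{prop}\label{prop:spread}
Every nonempty $\cA_0\subseteq\Gamma$ has a subset that is spread outside a subspace of dimension at most
$8\left(\log_2(1/\dens(\cA_0))+4nm\right)/(mB)$.
\end{prop}

{\bf Proof.} Consider sequences $(\xi_1,t_1),\ldots,(\xi_r,t_r)$ with three properties. First, $\|\xi_i\|_2\le q^{1/4}$. Second, each $\xi_i$ is at distance at least $q^{-1/4}$ from the span of its predecessors. Third, the set
$$\cA:=\{A\in\cA_0:\ \|A^T\xi_i-t_i\|_\infty\le q^{-1/2}\ \text{ for } i=1,\ldots,r\}$$
has at least $q^{-rm/8}|\cA_0|$ elements. The empty sequence qualifies, and always $r\le n$. Take a longest such sequence. By maximality, $\cA$ is spread outside the span of the $\xi_i$.

To bound $r$, add an independent uniform number in $[0,1/q)$ to each entry of a uniform $A\in\Gamma$. The columns become independent and uniform on $[0,1]^n$. Each entry of $A^T\xi_i$ moves by at most $\sqrt n\,q^{-3/4}\le q^{-1/2}$. So if $A\in\cA$, each perturbed column $x$ has each $\xi_i^Tx$ in a prescribed interval of length $4q^{-1/2}$.

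The uniform density on $[0,1]^n$ is at most $5^n$ times the standard Gaussian density. For Gaussian $x$, the variable $\xi_i^Tx$ has standard deviation at least $q^{-1/4}$ given its predecessors, so it lands in its interval with conditional probability at most $2q^{-1/4}$. Hence
$$q^{-rm/8}\dens(\cA_0)\le\dens(\cA)\le\left(5^n(2q^{-1/4})^r\right)^m\le2^{4nm}q^{-rm/4}\ ,$$
and the bound on $r$ follows by taking logarithms. \qed

For a probability density $f$ on $\RR^n$, write
$$f_{\cA,v}(y):=\frac1{|\cA|}\sum_{A\in\cA}f(y+Av)\ .$$

\begin{prop}\label{prop:shift}
Let $\cA$ be spread outside $E$, let $g$ be the density of $N(0,\frac12I_n)$, and let $F_v:=g_{\cA,v}$. For every $h\in E^\perp$,
$$\EE_v\|F_v(\cdot+h)-F_v\|_{L^1}\le(1+\|h\|_2)\,q^{-1/16}\ .$$
\end{prop}

{\bf Proof.} By the triangle inequality it suffices to prove the bound $q^{-1/16}$ when $\|h\|_2\le1$. Let $\mathsf T$ be translation by $h$, and put
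$$\lambda:=q^{1/8}\ ,\qquad\mathsf K:=\tfrac1\lambda\sum_{j=0}^{\lambda-1}\mathsf T^j\ ,\qquad G_v:=(I-\mathsf K)^mF_v\ .$$
We first show that $G_v$ is small. Its Fourier transform satisfies
$$|\hat G_v(\xi)|\le e^{-\|\xi\|_2^2/4}\,\min\{2,\lambda\,\dist(\xi,E)\}^m\,|\mu_v(\xi)|\ ,\qquad\mu_v(\xi):=\frac1{|\cA|}\sum_{A\in\cA}e^{\mathrm i\xi^TAv}\ .$$
We claim that for all $\xi$,
\begin{equation}\label{eq:fourier}
\EE_v|\hat G_v(\xi)|^2\le2\cdot4^mq^{-m/8}e^{-\|\xi\|_2^2/4}\ .
\end{equation}
If $\dist(\xi,E)<q^{-1/4}$, the minimum above is at most $q^{-1/8}$, and \eqref{eq:fourier} follows. If $\|\xi\|_2>q^{1/4}$, it follows from $e^{-\sqrt q/4}\le q^{-m/8}$. For the remaining $\xi$, take $A,A'$ independent and uniform in $\cA$, and let $x:=(A-A')^T\xi$. Then $\|x\|_\infty\le q$, and
$$\EE_v|\mu_v(\xi)|^2=\EE\prod_{\ell=1}^m\cos(x_\ell/q)^{q^4}\le\EE\,e^{-q^2\|x\|_2^2/2}\le q^{-m/8}+e^{-q/2}\le2q^{-m/8}\ .$$
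The first inequality uses $0\le\cos t\le e^{-t^2/2}$ for $|t|\le1$, and the second uses that $\cA$ is spread. This proves \eqref{eq:fourier}.

By Plancherel's theorem, $\EE_v\|G_v\|_{L^2}^2\le2\cdot4^mq^{-m/8}$. By Cauchy-Schwarz and $m\ge64n$, the expected $L^1$ norm of $G_v$ on the cube $[-q^4/2,q^4/2]^n$ is at most
$$q^{2n}\,2^{m+1}q^{-m/16}\le2^{m+1}q^{-m/32}\le1/q\ .$$
Moreover, $G_v$ is a combination of translates of $g$ with total absolute weight at most $2^m$. Their centers have $\ell_\infty$ norm at most $mq^3+m\lambda\le q^4/4$. So the $L^1$ norm of $G_v$ outside the cube is at most $1/q$, and $\EE_v\|G_v\|_{L^1}\le2/q$.

Finally, $F_v=G_v+\mathsf K\sum_{j<m}(I-\mathsf K)^jF_v$ and $(I-\mathsf T)\mathsf K=(I-\mathsf T^\lambda)/\lambda$. Therefore
$$\EE_v\|(I-\mathsf T)F_v\|_{L^1}\le4/q+2^{m+1}/\lambda\le q^{-1/16}\ ,$$
where the last step uses $B\ge nm$. \qed

{\bf Proof of Lemma \ref{lem:mask}.} Let Alice round $u$ toward zero to multiples of $1/n$ and send the result. We keep the name $u$ for the rounded vector, which is now determined by the transcript. After padding, Alice sends exactly $\ell_A\le B/32$ bits and Bob sends exactly $\ell_B\le\zeta nmB/16$ bits, where $\zeta:=\rho^2/16$.

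The inputs that produce a transcript $\pi$ form a rectangle $\mathcal Y_\pi\times\cA_\pi$. Here $\cA_\pi$ is the set of matrices for which Bob responds as in $\pi$. Each matrix has one response to each string of Alice's bits, so
\begin{equation}\label{eq:count}
\sum_\pi\dens(\cA_\pi)=2^{\ell_A}\ .
\end{equation}
Use Proposition \ref{prop:spread} to remove spread pieces from $\cA_\pi$ until the remainder has density below $2^{-\ell_A-\ell_B-n}$. All remainders together have probability at most $2^{-n}$. Each piece $\cA$ is spread outside a subspace $E$ of dimension $r\le\zeta n/2+1\le\zeta n$.

Fix a piece, and let $\Pi$ be the orthogonal projection onto $E^\perp$. Let $\phi$, $\phi^1$ and $\phi^2$ be the densities of $N(0,I)$, $N(\frac\rho2\Pi u,I)$ and $N(0,I-\zeta\Pi)$. Each is the density of a sum of three independent vectors: one with density $g$, one with law $N(0,\frac12(I-\Pi))$, and some $h\in E^\perp$ with $1+\EE\|h\|_2\le2\sqrt n$. Only the law of $h$ differs among the three. So Proposition \ref{prop:shift} gives
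\begin{equation}\label{eq:close}
\EE_v\|\phi^i_{\cA,v}-\phi_{\cA,v}\|_{L^1}\le4\sqrt n\,q^{-1/16}\ ,\qquad i=1,2\ .
\end{equation}
Define
$$\mathcal Z_1:=\{z:u^T\Pi z\ge\rho n/2\}\ ,\qquad\mathcal Z_2:=\{z:\|\Pi z\|_2^2\le(1-\zeta)(n-r)\}\ .$$
On $\mathcal Z_1$ we have $\ln(\phi^1/\phi)\ge\rho^2n/4-\rho^2n/8$. On $\mathcal Z_2$ we have $\ln(\phi^2/\phi)\ge\frac{n-r}2(-\ln(1-\zeta)-\zeta)$. Both bounds are at least $\zeta^2n/8$. Hence $\phi\le\kappa\,\phi^i$ on $\mathcal Z_i$, where $\kappa:=e^{-\zeta^2n/8}$.

Let $\mathcal R$ be the event that $(y,v)\in\mathcal Y_\pi$ and $A\in\cA$. Given $A$ and $v$, the vector $y$ has density $\phi(y+Av)$. Using \eqref{eq:close},
\begin{align*}
\Pr[\mathcal R,\ z\in\mathcal Z_i]&\le\kappa\,\dens(\cA)\,\EE_v\int\mathbf 1_{\mathcal Y_\pi}(y,v)\,\phi^i_{\cA,v}(y)\,dy\\
&\le\kappa\left(\Pr[\mathcal R]+4\sqrt n\,q^{-1/16}\dens(\cA)\right).
\end{align*}
The events $\mathcal R$ are disjoint and $2^{\ell_A}\le q^{1/32}$. By \eqref{eq:count}, the sum over all transcripts and pieces is at most $2\kappa$ for each $i$. Also $\Pr[\|z\|_2^2>(1+\zeta)n]\le\kappa$ by the Chernoff bound, and $2^{-n}\le\kappa$.

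So with probability at least $1-6\kappa$, the input lies in a piece, $z\notin\mathcal Z_1\cup\mathcal Z_2$, and $\|z\|_2^2\le(1+\zeta)n$. In that case
$$\|z-\Pi z\|_2^2\le(1+\zeta)n-(1-\zeta)^2n\le3\zeta n\ ,\qquad u^Tz\le\tfrac12\rho n+\sqrt{3\zeta}\,n\le0.94\,\rho n\ .$$
Undoing the rounding changes $u^Tz$ by at most $\|z\|_1/n\le2$, which leaves it below $\rho n$. \qed

\section{Lower Bounds}\label{sec:lower}

We now state our main result. It is normalized to $\gamma=1$ and $M\le1$.

\begin{thm}\label{thm:main}
For every $\theta\in(0,1]$ there are constants $c,C>0$ with the following property. Let $p,S\ge2$ and $\bar n=\min\{n,p\}$, and suppose that
$$0<\eps\le c\ ,\qquad\bar n\ge C\eps^{-1}\ln p\ ,\qquad b\ge C\,\bar np\log_2S\ ,\qquad H\le c\,\bar np\ .$$
Consider a randomized algorithm as in Definition \ref{def:machine} that makes
$$\text{at most }\ \frac{c\,\bar np}\eps\ \text{ memory reads and at most }\ \frac{c\,\bar n}{\eps\ln p}\ \text{ oracle calls.}$$
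Then there are an instance of (P) and a $\theta\eps$-oracle for it such that $P(\hat\beta)-P^*>\eps$ with probability at least $9/10$. The instance satisfies Assumption \ref{ass} with $l_j(s)=s^2/2$ and $M\le1$. Every entry of $X$ and of the oracle's answers fits in one word.
\end{thm}

If passing a vector to or from the oracle takes $p$ steps, a program with running time $T$ makes $O(T)$ reads and at most $T/p$ calls. Together with Proposition \ref{prop:upper}, this gives the following.

\begin{cor}
Fix $\theta\in(0,1)$, and let $\eps,n,p,b,S$ be as in Theorem \ref{thm:main}. Consider programs for a random access machine that reach accuracy $\eps$ with probability $1/2$ on these instances, for every $\theta\eps$-oracle. Each has worst-case time $\Omega(\bar np/(\eps\ln p))$, not counting preprocessing. If it makes at most $c\bar n/(\eps\ln p)$ calls, its time is $\Omega(\bar np/\eps)$. Given the memory to store the data, Frank-Wolfe attains time $O(\bar np/\eps)$ with $O(1/\eps)$ calls.
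\end{cor}

\begin{rem}
The memory may be very large: $S=2^n$ is allowed with words of $O(n^2p)$ bits. Long words are essential to our proof, as they are to the quadratic bounds in \cite{FHM,CGL}. The instances contain numbers of $\Theta(b)$ bits and are very badly scaled. This has no effect on the bounds of \cite{LF} or of Proposition \ref{prop:upper}, which are affine invariant. Theorem \ref{thm:main} makes no claim about short words, exact real arithmetic, or exact oracles.
\end{rem}

It suffices to treat the case $p\ge65n$. Otherwise take an instance with $n_1=\lfloor p/65\rfloor$ rows, repeat each row $\lfloor n/n_1\rfloor$ times, and fill up with zero rows. This multiplies the loss term by some $\chi\in[\frac12,1]$. Replacing $R$ by $\chi R$ then multiplies both the optimality gap and the oracle error by $\chi$.

{\bf The instance.} Let $\sigma\in[\theta/200,\theta/100]$ be a power of two. Choose a power of two $\Lambda\ge4$ so large that
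\begin{equation}\label{eq:Lambda}
4e^{-\Lambda^2/2}\le\rho^4/2^{13}\ ,\qquad\text{where }\ \rho:=\sigma^2/(4\Lambda)\ .
\end{equation}
These three numbers depend only on $\theta$. In what follows, $c$ is small and $C$ is large in terms of them. Put $m:=p-n$, $B:=8\lfloor b/64\rfloor$ and $q:=2^B$. Then the hypotheses of Section \ref{sec:mask} hold and $8B\le b\le16B$.

Draw $A$ uniformly from $\Gamma$, and set $X:=[\,I\ \ A\,]$. Independently draw pairs $(z_i,v_i)$, $i=1,2,\ldots$, as in Section \ref{sec:mask}, but conditioned on $\|z_i\|_\infty\le\Lambda$. Let $[\cdot]$ denote rounding to the nearest multiple of $q^{-2}$, and put $a_i:=[z_i]/\Lambda\in[-1,1]^n$. The coordinates of the $a_i$ are independent and symmetric, with a common variance $\nu\ge1/(2\Lambda^2)$. Define
$$k:=\left\lfloor\frac{\sigma^2\nu}{5\eps}\right\rfloor,\qquad\Delta:=\frac{\sigma^2\nu}k\in[5\eps,10\eps]\ ,\qquad\eta:=\sigma\Delta\ ,\qquad\omega_t:=\frac\sigma k\sum_{i=1}^ta_i\ ,$$
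with $\omega_0=0$. Note that $8\le k\le1/\eps$. Let $\mathcal U$ be the set of points of $[-1,1]^n$ whose coordinates are multiples of $1/(\Lambda q^2)$. Let $V:=mq^3$, and put
$$\kappa_t(u):=\Delta+\max_{0\le j\le t}\ \ip{-u}{\omega_j}\ .$$
We introduce two kinds of atoms in $\RR^n\times\RR^m$, each with a cost.
\begin{itemize}
\item The {\em hidden atoms} are $\beta_i:=\frac\sigma\Lambda([z_i-Av_i],\,v_i)$ for $i=1,\ldots,k$, with cost $0$. Since $Av_i$ has entries in $q^{-2}\mathbb Z$, we have $X\beta_i=\sigma a_i$.
\item The {\em wall atoms} are $\beta(u,f):=(u-Af,\,f)$ for $u\in\mathcal U$ and $f\in\{\pm Ve_1,\ldots,\pm Ve_m\}$, with cost $\kappa_k(u)$. Here $X\beta(u,f)=u$.
\end{itemize}
Let $R(\cdot)$ be the largest convex function that does not exceed the cost at any atom. Then $P(\beta)=\frac12\|X\beta\|^2+R(\beta)$. The domain of $R(\cdot)$ is a polytope that contains $0$, and $M\le1$. All entries of $X$ and of the atoms are multiples of $q^{-3}$ of absolute value at most $q^4$, so each fits in a word.

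{\bf The oracle.} For a query $d=(d',d'')\in\RR^n\times\RR^m$, put $w:=nd'$ and $\tilde d:=d''-A^Td'$. For every $\beta=(y,v)$,
\begin{equation}\label{eq:split}
d^T\beta=\ip w{X\beta}+\tilde d^{\,T}v\ .
\end{equation}
Queries are answered by Algorithm \ref{al:oracle}. It releases the next hidden atom only after it has been shown a vector correlated with the predictions of the current one.

\begin{algorithm}
\caption{The oracle (ties are broken lexicographically)}\label{al:oracle}
{\bf Initialize.} Start in phase $t=1$. For each query $d$:
\begin{enumerate}
\item {\bf Examine.} Compute $u\in\arg\min_{u\in\mathcal U}\{\ip wu+\kappa_{t-1}(u)\}$.
\item {\bf Test.} If $\ip u{a_t}\le-\sigma^2\nu$, end the phase, set $t\gets t+1$, and return to Step 1.
\item {\bf Answer.} Choose $f$ with $\tilde d^{\,T}f=-V\|\tilde d\|_\infty$, and set $W:=\ip wu+\kappa_{t-1}(u)-V\|\tilde d\|_\infty$. Return one of $\beta(u,f),\beta_1,\ldots,\beta_t$, according to which of $W,d^T\beta_1,\ldots,d^T\beta_t$ is smallest.
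\end{enumerate}
\end{algorithm}

The {\em ideal run} is the run of the given algorithm against Algorithm \ref{al:oracle}, stopped if phase $\lfloor k/2\rfloor$ ends. Up to the end of phase $t$, it depends only on the seed, $A$, and $(z_i,v_i)_{i\le t}$. Let $\mathcal E$ be the event that both of the following hold.
\begin{enumerate}
\item[(E1)] For all $i,j\le k$, we have $\left|\ip{a_i}{\omega_j}-\frac{\sigma\nu}k\mathbf 1_{\{j\ge i\}}\right|\le\eta$.
\item[(E2)] Every vector $u$ computed in a phase $t$ satisfies $|\ip u{\omega_j-\omega_t}|\le\eta$ for $t\le j\le k$. So does $u=X\hat\beta$, if the algorithm halts in phase $t$ and $X\hat\beta\in[-1,1]^n$.
\end{enumerate}
The proof of Theorem \ref{thm:main} rests on the next four propositions.

\begin{prop}\label{prop:good}
$\Pr[\mathcal E]\ge0.99$.
\end{prop}

{\bf Proof.} The $\ell^{\mathrm{th}}$ vector computed in phase $t$ is independent of $a_{t+1},\ldots,a_k$, and so is an output made in phase $t$. Conditionally on this vector, the inner product in (E2) is a sum of at most $nk$ independent centered terms, each bounded by $\sigma/(nk)$. The same is true of $\ip{a_i}{\omega_j}$ given $a_i$, once the term $\frac\sigma k\|a_i\|^2$ is set aside when $j\ge i$. By Hoeffding's inequality, each such sum exceeds $\eta/2$ in absolute value with probability at most $2\exp(-\sigma^4\nu^2n/(8k))$. The same bound holds for $\frac\sigma k(\|a_i\|^2-\nu)$. There are at most $p^5$ conditions, and $n/k\ge C\ln p$. \qed

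\begin{prop}\label{prop:valid}
On $\mathcal E$, every answer in the ideal run has error at most $\theta\eps$.
\end{prop}

{\bf Proof.} Consider an answer in phase $t$, and let $\mu:=\min\{W,d^T\beta_1,\ldots,d^T\beta_t\}$. The test in Step 2 failed, so $\frac\sigma k\ip{-u}{a_t}\le\eta$. With (E2) this gives $\kappa_k(u)\le\kappa_{t-1}(u)+2\eta$. By \eqref{eq:split}, the answer therefore has value at most $\mu+2\eta$.

The exact minimum of $d^T\beta+R(\beta)$ is the least value of $d^T\beta$ plus cost over all atoms. This value is at least $W$ for every wall atom, since $\kappa_k\ge\kappa_{t-1}$. It remains to consider the hidden atoms $\beta_i$ with $i>t$.

For $i\ge t$ we have $\pm a_i\in\mathcal U$, and $\kappa_{t-1}(\pm a_i)\le2\Delta$ by (E1). Thus $W\le2\Delta-|\ip w{a_i}|-V\|\tilde d\|_\infty$. Since $\|v_i\|_1\le V$,
$$|d^T\beta_i|\le\sigma\left(|\ip w{a_i}|+V\|\tilde d\|_\infty\right)\le\sigma(2\Delta-W)\qquad\text{for all }i\ge t\ .$$
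If $W\le-2\Delta$, then $d^T\beta_i\ge2\sigma W\ge W$. Otherwise $|d^T\beta_i|\le4\eta$ for all $i\ge t$, so $d^T\beta_i\ge d^T\beta_t-8\eta$. In both cases the exact minimum is at least $\mu-8\eta$. The error is at most $10\eta\le100\sigma\eps\le\theta\eps$. \qed

\begin{prop}\label{prop:gap}
On $\mathcal E$, if the algorithm halts in a phase $t\le k/2$, then $P(\hat\beta)-P^*>\eps$.
\end{prop}

{\bf Proof.} By (E1), $\|\omega_j\|^2\le\frac jk\Delta+\sigma\eta$ for all $j$. The average of the hidden atoms has predictions $\omega_k$ and cost $0$, so $P^*\le\frac12\Delta+\frac12\sigma\eta$.

For every atom $\beta$, the cost plus $\ip{\omega_k}{X\beta}$ is at least $\Delta-\sigma\eta$. For hidden atoms this is (E1), and for wall atoms it follows from the definition of $\kappa_k$. Hence $R(\beta)\ge\Delta-\sigma\eta-\ip{\omega_k}{X\beta}$ everywhere. We may assume $\hat\beta\in\dom R(\cdot)$. With $s:=X\hat\beta$, condition (E2) gives
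$$P(\hat\beta)\ge\tfrac12\|s\|^2-\ip{\omega_t}s+\Delta-\sigma\eta-\eta\ge\Delta-\tfrac12\|\omega_t\|^2-\sigma\eta-\eta\ge\tfrac34\Delta-\tfrac32\sigma\eta-\eta\ .$$
So $P(\hat\beta)-P^*\ge\Delta/4-2\eta>\Delta/5\ge\eps$. \qed

Put $N_1:=\lfloor\rho^2np/2^{16}\rfloor$ and $N_2:=\lfloor\rho^4n/(2^{14}\ln p)\rfloor$. Call a phase {\em cheap} if it ends after at most $N_1$ memory reads and at most $N_2$ executions of Step 1.

\begin{prop}\label{prop:cheap}
For each $t$, phase $t$ is cheap with probability at most $6n\exp(-\rho^4n/2^{12})$.
\end{prop}

{\bf Proof.} Fix the seed and $(z_i,v_i)_{i<t}$. The run up to the start of phase $t$ is then a function of $A$ alone. Give $A$ to Bob, and give $(z_t-Av_t,\,v_t)$ to Alice, who can then form $\beta_t$.

Each answer in phase $t$ has a {\em label}: its index if it is a hidden atom, and its vector $f$ if it is a wall atom. There are at most $3m$ labels. For each sequence of $N_2$ labels and each $\ell\le N_2$, define a protocol as follows.

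Bob first sends the workspace at the start of phase $t$, which determines the pending query if there is one. He also sends the first $n$ coordinates of $\beta_1,\ldots,\beta_{t-1}$, and the columns of $A$ named by the labels. Alice now simulates the phase, and keeps track of all writes herself. To read a word that she has not written, she sends its address, and Bob returns its content at the start of the phase. At an oracle call she computes $u$, which depends only on $d$ and on the fixed vectors $a_1,\ldots,a_{t-1}$. She skips the test and forms the answer prescribed by the next label. At the $\ell^{\mathrm{th}}$ query she outputs $-u$. She outputs $0$ if this point is not reached within $N_1$ reads. If the run for Bob's matrix does not reach phase $t$, he sends zeros.

Alice sends at most $N_1\lceil\log_2S\rceil\le B/64$ bits. Bob sends at most $H+kn+N_2n+N_1\le\rho^2np/2^{14}$ words. Since $b\le16B$ and $p\le2m$, this is at most $\rho^2nmB/256$ bits. So Lemma \ref{lem:mask} applies to each protocol when $z_t$ is an unconditioned Gaussian vector. The event $\|z_t\|_\infty\le\Lambda$ has probability at least $\exp(-4ne^{-\Lambda^2/2})$. By \eqref{eq:Lambda}, conditioning on it multiplies probabilities by at most $\exp(\rho^4n/2^{13})$.

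Suppose that phase $t$ is cheap. For the correct labels and the correct $\ell$, the simulation is faithful, and Alice outputs $-u$ with $\ip{-u}{a_t}\ge\sigma^2\nu$. Since $\Lambda\sigma^2\nu\ge2\rho$, this gives $(-u)^Tz_t\ge(2\rho-q^{-2})n\ge\rho n$. The number of protocols is at most $N_2(3m)^{N_2}\le n\exp(\rho^4n/2^{13})$. A union bound gives the probability $6n\exp\left(\rho^4n(2^{-13}+2^{-13}-2^{-11})\right)$, as claimed. \qed

{\bf Proof of Theorem \ref{thm:main}.} For small $c$, the algorithm makes at most $N_1k/8$ reads and at most $N_2k/8$ calls. A phase that ends and is not cheap contains more than $N_1$ reads or at least $N_2$ new calls. There are at most $k/4<\lfloor k/2\rfloor$ such phases. By Propositions \ref{prop:good} and \ref{prop:cheap}, with probability at least $9/10$ the event $\mathcal E$ holds and no phase is cheap. In that case the algorithm halts in a phase $t\le k/2$. All answers are valid by Proposition \ref{prop:valid}, and the gap exceeds $\eps$ by Proposition \ref{prop:gap}.

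Now define the actual oracle. It follows Algorithm \ref{al:oracle} until that would give an invalid answer or end phase $\lfloor k/2\rfloor$, and from then on it returns optimal atoms. This is a $\theta\eps$-oracle for every instance, and it reproduces the ideal run on the event above. Averaging yields one instance on which the algorithm fails with probability at least $9/10$ over its seed. \qed

\begin{rem}
The same proof covers constrained least squares, with an oracle whose error is at most $\theta\eps$ times the width of the feasible region in the direction of the query. Take $p\ge65n$ and $Q:=\{(\beta,r):R(\beta)\le r\le1\}$, and add $n$ samples with prediction $r$ and loss $\frac12(r+1)^2$. The new objective is at least $\frac12P(\beta)+\frac14$, with equality at $(\frac1k\sum_i\beta_i,0)$. So Proposition \ref{prop:gap} loses only a factor $2$.

For a query $(d,d_0)$ with $d_0>0$, the width of $Q$ is at least $d_0$. Pass $d/d_0$ to Algorithm \ref{al:oracle}. Append $r=0$ to a hidden atom, and append $r=\kappa_{t-1}(u)+2\eta$, rounded up to a multiple of $q^{-3}$, to a wall atom. If $d_0\le0$, a wall atom with $u=-\mathrm{sign}(w)$ and $r=1$ is exactly optimal, because the wall atoms have $\dom R(\cdot)$ as their convex hull. Alice can form all of these answers from their labels. It remains to rescale $\theta$ and $\eps$ by constants, and to shift $r$ by $1$ so that $0\in Q$.
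\end{rem}

\subsection{A Lower Bound when the Oracle is Exact}

The oracle above uses its tolerance to withhold atoms. An exact oracle cannot do this, but a suitably shaped feasible region can. The price is a smaller exponent and a narrower class of methods.

\begin{mydef}
A row method keeps a list of vectors in $\RR^p$, initially $x_1,\ldots,x_n$. An update appends a linear combination of two vectors on the list. The method may call the oracle on any vector on the list. It knows $X$ and the losses, sees the answers in full, and chooses its updates and its output by arbitrary computation. Only updates are counted.
\end{mydef}

Each change of the substitute gradient in GSFW is one update. Deterministic Frank-Wolfe, the methods of \cite{Negiar,MHK}, and variants with greedy choices of samples or step-sizes are also row methods. Conditional gradient sliding \cite{LZ} is not.

\begin{thm}\label{thm:exact}
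There are absolute constants $c,C>0$ with the following property. Let $0<\eps\le c$ and $p=n\ge2$, with $n\ge C\eps^{-4/3}\ln n$. Consider a randomized row method that makes at most $c\,n\eps^{-1/3}/\ln(1/\eps)$ updates. Then there are a least squares instance of (P) over a polytope, satisfying Assumption \ref{ass} with $\gamma=1$ and $M\le1$, and an exact oracle for it, such that $P(\hat\beta)-P^*>\eps$ with probability at least $9/10$.
\end{thm}

In particular, no row method has a guarantee of the form $O(n\ln(1/\eps)+\eps^{-a})$ under Assumption \ref{ass} alone, for any fixed $a$.

{\bf Proof.} Let $k:=\lfloor(3072\,\eps)^{-1/3}\rfloor\ge8$ and $\tau:=1/(3200k^2)$. Draw $a_1,\ldots,a_k$ independently and uniformly from $\{-1,1\}^n$, and define
$$\mathcal B_t:=\{u\in[-1,1]^n:|\ip u{a_i}|\le\tau\text{ for }i\le t\}\ ,\qquad Q:=\mathrm{conv}\bigcup_{i=1}^k\left(\frac{a_i}{32k}+\frac{k-i}{2k}\,\mathcal B_k\right).$$
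Take $X=I$, and minimize $\frac12\|\beta\|^2$ over $Q$. Translating by $a_1/(32k)\in Q$ gives Assumption \ref{ass} with $M\le1$. This reveals only $a_1$, so we work in the untranslated coordinates.

{\em The oracle.} For a query $d$ put $w:=-nd$, so that the oracle must maximize $\ip w\beta$ over $Q$. In phase $t$, starting from $t=1$, it computes the lexicographically first maximizer $u$ of $\ip wu$ over $\mathcal B_t$. By linear programming duality, the maximum is
\begin{equation}\label{eq:wall}
W=\min_{\lambda\in\RR^t}\Big\{\Big|w-\sum_{i\le t}\lambda_ia_i\Big|_1+\tau\|\lambda\|_1\Big\}\ .
\end{equation}
If $|\ip w{a_t}|>15W$, the phase ends and the query passes to phase $t+1$. Otherwise the oracle returns the best of the points $\frac{a_i}{32k}+\frac{k-i}{2k}u$ with $i\le t$. The run is stopped if phase $\lfloor k/2\rfloor$ ends.

Up to the end of phase $t$, the run does not depend on $a_{t+1},\ldots,a_k$. The list never has more than $2nk$ vectors, and $\tau^2n$ is a large multiple of $\ln n$. By Hoeffding's inequality, the following hold with probability at least $0.99$, and we assume them from now on.
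\begin{itemize}
\item $|\ip{a_i}{a_j}|\le\tau$ for $i\ne j$.
\item Every $u$ computed in a phase $t$ satisfies $|\ip u{a_i}|\le\tau$ for $i>t$. So does the output, if it is made in phase $t$ and lies in $[-1,1]^n$.
\end{itemize}
Then $u\in\mathcal B_k\subseteq\mathcal B_t$, so $u$ is also a maximizer over $\mathcal B_k$. For $i>t$ we have $\pm a_i\in\mathcal B_t$, so $|\ip w{a_i}|\le W$. The best value on the $i^{\mathrm{th}}$ piece of $Q$ therefore exceeds that on the $t^{\mathrm{th}}$ by at most $\frac{W+15W}{32k}-\frac W{2k}=0$. Hence every answer is exact.

{\em Each phase needs many updates.} Let $N:=\lfloor c_0n/\ln k\rfloor$ for a small absolute constant $c_0$. Suppose that phase $t$ ends after at most $N$ updates. Scale its last query so that $\ip w{a_t}=1$, and let $\lambda$ attain the minimum in \eqref{eq:wall}. Taking the inner product of $w-\sum_i\lambda_ia_i$ with $a_t$ gives $|1-\lambda_t|\le W<1/15$. So
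$$x:=\Big(w-\sum_{i<t}\lambda_ia_i\Big)\Big/\lambda_t\qquad\text{satisfies}\qquad|a_t-x|_1<1/14\ .$$
Thus $a_t$ agrees in sign with $x$ in all but $n/14$ coordinates.

The vector $x$ lies in the span of $a_1,\ldots,a_{t-1}$ and of at most $2N+1$ vectors from the list at the start of the phase. That list is independent of $a_t$. For small $c_0$, there are at most $(2enk/(2N+1))^{2N+1}\le e^{0.1n}$ such spans, each of dimension at most $n/100$. By Sauer's lemma, the vectors in one span give at most $(100e)^{n/100}\le e^{0.06n}$ different sets $\{j:x_j>0\}$. A Hamming ball of radius $n/14$ has at most $e^{0.26n}$ points. So the event in question has probability at most $2^{-n}e^{0.42n}\le e^{-n/4}$.

For small $c$ the method makes at most $Nk/4$ updates. With probability at least $9/10$, it therefore halts in a phase $t\le k/2$ with the two conditions above in force.

{\em The gap.} Every $\beta\in Q$ has $\sum_{i\le k}\ip\beta{a_i}\ge\frac1{32k}-k\tau$. A feasible output thus satisfies
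$$\Big\langle\hat\beta,\sum_{i\le t}a_i\Big\rangle\ge\frac1{32k}-2k\tau=\frac{0.98}{32k}\ .$$
Since $\|\sum_{i\le t}a_i\|^2\le1.01\,t$, this gives $\|\hat\beta\|^2\ge1.9/(1024k^3)$. The feasible point $\frac1{32k^2}\sum_{i\le k}a_i$ has squared norm at most $1.01/(1024k^3)$. The gap therefore exceeds $1/(3072k^3)\ge\eps$.

As before, the actual oracle departs from the rule above only when the rule would give a wrong answer or stop the run, and we fix an instance by averaging. \qed

\appendix
\section*{Appendix}
\subsection*{A.1\quad Proof of Proposition \ref{prop:upper}}

The method starts at $\beta^0=0$. It obtains $\tilde\beta^i$ from the query $\frac1n\sum_j\dot l_j(x_j^T\beta^i)x_j$, and sets $\beta^{i+1}=(1-\alpha_i)\beta^i+\alpha_i\tilde\beta^i$ with $\alpha_i=2/(i+2)$. Smoothness, convexity and the oracle guarantee give
$$P(\beta^{i+1})-P^*\le(1-\alpha_i)(P(\beta^i)-P^*)+\alpha_i\delta+2\gamma M^2\alpha_i^2\ .$$
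The bound follows by induction, starting from $\alpha_0=1$.

For the implementation, note that $\beta^k=\frac2{k(k+1)}\sum_{i<k}(i+1)\tilde\beta^i$. For least squares, the iterates and queries can thus be computed exactly with rational numbers of $O(1)$ words. A query costs $O(np)$ operations directly. It costs $O(p^2)$ if $X^TX$ and the product of $X^T$ with the responses are precomputed. \qed

\end{document}
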